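\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=28mm]{geometry}
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\roman{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Ob}{\overline{\Omega}}
\newcommand{\e}{\epsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}

\title{Exact controllability of the wave equation between regular states by finitely many static multiplicative controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the equation $w_{tt}=\Delta w+vw+f(w)$, either in a smooth bounded domain of dimension at most three with Dirichlet conditions, or on a closed connected manifold of any dimension. The control $v$ acts everywhere in space and is piecewise constant in time. For $f=0$, we prove that four static controls, applied one after another, steer any sufficiently regular nonzero state exactly to any other, in a time depending on the states. Three are enough in dimension one. We then treat smooth nonlinearities of arbitrary growth with $f(0)=0$, and with $f''(0)=0$ in the Dirichlet case. Fourteen static controls join any two states of an explicit open dense set of regular states, in any prescribed time. Finitely many join any two nonzero regular states, in any time greater than twice the intrinsic diameter.
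\end{abstract}

\noindent{\bf Keywords}: Multiplicative control, piecewise static control, semilinear wave equation, exact controllability.

\section{Introduction}

This paper deals with the exact steering of the system
\begin{equation}\label{wave}
\left\{\begin{array}{ll}
w_{tt}=\Delta w+v(x,t)w+f(w), & \text{in } \Omega\times(0,T),\\
w=0, & \text{on } \partial\Omega\times(0,T),\\
w(\cdot,0)=w_1,\quad w_t(\cdot,0)=w_2, & \text{in } \Omega,
\end{array}\right.
\end{equation}
through the real coefficient $v$. We allow two geometries, each with an integer $\sigma>n/2+1$:

\smallskip
\noindent$(\mathcal G_1)$: $\Omega$ is a bounded connected open subset of $\mathbb R^n$ with smooth boundary, $n\le3$, and $\sigma=3$;

\noindent$(\mathcal G_2)$: $\Omega$ is a compact connected Riemannian manifold without boundary, of any dimension $n\ge1$, and $\sigma>n/2+1$ is any integer.

\smallskip
\noindent Throughout, $f\in C^\infty(\mathbb R)$ and $f(0)=0$. Under $(\mathcal G_1)$ we also assume $f''(0)=0$. Every smooth odd function is thus admissible. We put $D^s=\mathcal D((1-\Delta)^{s/2})\subset H^s(\Omega)$, and we call a state \emph{regular} if it belongs to
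$$\cH=D^{\sigma+3}\times D^{\sigma+2}.$$
A \emph{piecewise static control with $r$ steps} has the form $v(x,t)=v_j(x)$ for $t_{j-1}<t<t_j$, where $0=t_0<\dots<t_r=T$ and $v_j\in C(\Ob)$. The zero state is an equilibrium for every control, so it has to be excluded.

The multiplicative controllability of waves goes back to Ball, Marsden and Slemrod \cite{bms}. Khapalov \cite{kha06,kha} reached equilibrium-like states of a string approximately. On tori, global approximate controllability with finitely many scalar controls was obtained by Pozzoli \cite{poz} and by Beauchard, Perrin and Pozzoli \cite{bpp}. Local exact results for strings with a scalar control are proved in \cite{bea,cmu}.

Our starting point is the work of Ouzahra \cite{ouz}; see also \cite{ouz14}. There, one static control corrects the velocity approximately, and two static controls are used to approach a class of targets of a damped equation. To pass from approximate to exact steering in dimension one, an additive control is divided by the state. The resulting coefficient is a general $L^2$ function of $(x,t)$. This leaves the question whether a few static controls can themselves achieve exact steering, and between which states. We know of no earlier result of this kind. We prove the following, for initial and target states in $\cH$.

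\begin{itemize}
\item If $f=0$, any two nonzero states are joined exactly in \emph{four} steps, and in \emph{three} steps if $n=1$. The time depends on the states (Theorem \ref{thm-lin}).
\item For general $f$, any two states whose displacements have only simple zeros are joined exactly in fourteen steps, in \emph{any} time $T>0$. Such states are open and dense in $\cH$ (Theorem \ref{thm-semi}(i)).
\item For general $f$, any two nonzero states are joined exactly in any time greater than twice the intrinsic diameter of $\Omega$. The number of steps is finite and depends on the states (Theorem \ref{thm-semi}(ii)).
\end{itemize}

Each switch of $v$ emits a wave. Our problem is therefore related to the observation of waves at finitely many instants, where small denominators occur \cite{vest,snap}. At some frequencies, all the switches push the state in the same direction to leading order. We take equally spaced switches and use the term of the next order. This costs one derivative, whatever the spectrum of $\Omega$. The nonlinear terms, including the product $vw$, either regain this derivative or disappear when the emitted waves are taken as unknowns.

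Several tools are borrowed. The short static pulse comes from \cite[Theorem 1]{ouz}, following Khapalov. Turning a positive function into a dominant eigenfunction is a device of \cite{kha}. Changing first the velocity, then the displacement, then the velocity again is the strategy of \cite{bpp}. Combining approximate and local exact controllability through time reversal is classical; see \cite{ner} for a recent bilinear instance.

Section II contains the approximate results, which we need in the strong norm of $\cH$. Section III contains the exact results, first for the linear and then for the semilinear equation, and ends with an example.

\section{Approximate controllability}

\subsection{Preliminaries}

Let $\varphi_1>0$ be the first eigenfunction of $-\Delta$, with eigenvalue $\lambda_1$. Fix a nonnegative $\chi\in C_c^\infty(\Omega)$, and let $\varphi$ be the positive multiple of $\varphi_1+\chi$ of unit $L^2$ norm. One may take $\chi=0$ except in Theorem \ref{thm-lin}. Under $(\mathcal G_1)$, the normal derivative $\partial_{\mathbf n}\varphi$ does not vanish, by Hopf's lemma.

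The function $V=\Delta\varphi/\varphi$ is smooth and constant near $\partial\Omega$. Hence $-\Delta+V$ defines the same spaces $D^s$ as $-\Delta$. The operator
$$L=\varphi^{-1}(-\Delta+V)\varphi$$
is self-adjoint with compact resolvent in $L^2(\varphi^2dx)$, whose inner product and norm we write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Its lowest eigenvalue is $0$. This eigenvalue is simple, with eigenfunction $1$. For $\kappa>0$ we set
$$\Lambda=(L+\kappa^2)^{1/2},\qquad X^s=\varphi^{-1}D^s,\qquad \|u\|_{X^s}=\|\Lambda^su\|,\qquad E^j=X^{\sigma+j+1}\times X^{\sigma+j}.$$
Thus $\cH=\varphi E^2$.

After absorbing $f'(0)$ into $v$, we may write $f(z)=zk(z)$ with $k$ smooth and $k(0)=0$. Under $(\mathcal G_1)$ we also have $k'(0)=0$. With $u=w/\varphi$ and the new control $p=v+V+\kappa^2$, system (\ref{wave}) becomes
\begin{equation}\label{eq}
u_{tt}+\Lambda^2u=pu+k(\varphi u)u .
\end{equation}
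We write $U=(u,u_t)$ and $U_0=(u_1,u_2)=(w_1,w_2)/\varphi$. The group $S(t)$ of the equation $u_{tt}+\Lambda^2u=0$ is unitary on each $E^j$. We also put
$$Jg=(\Lambda^{-2}g,0),\qquad J'g=(0,\Lambda^{-2}g).$$
Then $J:X^{\sigma+j}\to E^{j+1}$ and $J':X^\sigma\to E^2$ are bounded.

\begin{lem}\label{alg}
We have $X^s\subset H^{s-1}(\Omega)$ for all integers $s\ge1$. Let $s\in\{\sigma,\sigma+1\}$. Then $X^s$ is a Banach algebra embedded in $C(\Ob)$, and $\Theta(u)\in X^s$ for $u\in X^s$ and $\Theta\in C^\infty(\mathbb R)$. The map $u\mapsto k(\varphi u)$ is smooth from $X^s$ to itself, and it and its derivatives are bounded on bounded sets. Under $(\mathcal G_1)$, every $u\in X^s$ satisfies $\partial_{\mathbf n}u=0$.
\end{lem}

\begin{proof}
Under $(\mathcal G_2)$ we have $X^s=H^s$, and all this is standard. Assume $(\mathcal G_1)$. If $g\in H^s\cap H_0^1$, then $g/x_n=\int_0^1\partial_ng(x',tx_n)\,dt$ in boundary coordinates, so $g/\varphi\in H^{s-1}$ by Minkowski's inequality. By the Leibniz rule,
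$$Y^s:=\varphi^{-1}(H^s\cap H_0^1)=\{u\in H^{s-1}:\ \varphi\,\partial^\beta u\in L^2\ \text{for } |\beta|=s\},$$
and $\varphi\,\partial^\beta u\in H^{s-|\beta|}$ for $u\in Y^s$ and $|\beta|\le s$.

Recall that $n\le3$. For $u\in Y^3$, the Sobolev embeddings give $u,\ \varphi\nabla u\in L^\infty$ and $\nabla u\in L^6$. For $u\in Y^4$ they give $u,\ \nabla u\in L^\infty$ and $\nabla^2u\in L^4$. These bounds control every term of the Leibniz and chain rules. So $Y^3$ and $Y^4$ are algebras, on which each map $u\mapsto\Theta(u)$ is bounded on bounded sets. By Taylor's formula these maps are smooth, with derivatives $h\mapsto\Theta^{(j)}(u)h^j$.

Let $s\in\{3,4\}$ and $u\in Y^s$. Since $\varphi\Delta u\in H^1$ and $\Delta u\in L^2$, the trace of $\varphi\Delta u$ is zero. The trace of $\Delta(\varphi u)$ is therefore $2\,\partial_{\mathbf n}\varphi\,\partial_{\mathbf n}u$. As $D^s=\{g\in H^s:\ g=\Delta g=0 \text{ on }\partial\Omega\}$, we obtain
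$$X^s=\{u\in Y^s:\ \partial_{\mathbf n}u=0\}.$$
This condition is preserved by products and by composition with $\Theta$. Finally $\varphi\in Y^s$, and $\partial_{\mathbf n}k(\varphi u)=k'(0)\,\partial_{\mathbf n}(\varphi u)=0$.
\end{proof}

The next lemma isolates the waves emitted at the two ends of a step.

\begin{lem}\label{wp}
Let $j\in\{0,1\}$ and let $p\in X^{\sigma+j}$ be static.

(a) Equation (\ref{eq}) is locally well posed in $E^j$, and a solution continues as long as it is bounded there. If its initial state lies in $E^{j+1}$, then $U\in C(I;E^{j+1})\cap C^1(I;E^j)$ on each compact interval of existence $I$. In both settings, $U$ depends smoothly on $p$ and on the initial state.

(b) Let $I=[t_0,t_1]$ and $U(t_0)\in E^1$, and let $F$ be the right-hand side of (\ref{eq}). Then
\begin{equation}\label{jump}
U(t_1)=S(t_1-t_0)\big(U(t_0)-JF(t_0)\big)+JF(t_1)+K_I,
\end{equation}
where
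$$K_I=J'F_t(t_1)-S(t_1-t_0)J'F_t(t_0)-\int_IS(t_1-t)J'F_{tt}(t)\,dt$$
is a smooth function of $(p,U(t_0))\in X^\sigma\times E^1$ with values in $E^2$.
\end{lem}

\begin{proof}
By Lemma \ref{alg}, the map $(p,U)\mapsto(0,F)$ is smooth from $X^{\sigma+j}\times E^j$ to $E^j$, and Lipschitz on bounded sets. The generator of $S$ in $E^j$ has domain $E^{j+1}$. Existence and regularity thus follow from the standard theory of semilinear equations \cite[Section 6.1]{pazy}. Smooth dependence follows from the implicit function theorem, applied to the integral equation for $U$ and to the linearized one, which $U_t$ satisfies.

In particular $F\in C^2(I;X^\sigma)$, smoothly in the data. The function $\tilde u=u-\Lambda^{-2}F$ solves $\tilde u_{tt}+\Lambda^2\tilde u=-\Lambda^{-2}F_{tt}$, and (\ref{jump}) is Duhamel's formula for $\tilde u$.
\end{proof}

\subsection{Approximate controllability in short time}

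We call a state $(w_1,w_2)\in\cH$ \emph{nondegenerate} if $w_1/\varphi$ and its gradient have no common zero in $\Ob$. This means that $0$ is a regular value of $w_1$ in $\Omega$ and of $\partial_{\mathbf n}w_1$ on $\partial\Omega$. It is the condition of simple zeros used in the introduction. It is open in $\cH$. It is also dense: if $w_1$ is a finite sum of eigenfunctions, then $w_1+c\varphi$ satisfies it for almost every $c$, by Sard's theorem.

\begin{lem}\label{pulse}
Let $U_0=(u_1,u_2)\in E^2$. In both cases below, the solution exists on $[0,\e]$ for small $\e$ and remains in $E^2$.

(a) Let $a\in X^{\sigma+1}$, $p=a/\e$ and $U(0)=U_0$. Then $U(\e)\to(u_1,u_2+au_1)$ in $E^1$ as $\e\to0$. The convergence holds in $E^2$ if $au_1\in X^{\sigma+2}$.

(b) Let $b\in X^{\sigma+3}$, $p=0$ and $U(0)=(u_1,b/\e)$. Then $u(\e)\to u_1+b$ in $X^{\sigma+3}$.
\end{lem}

\begin{proof}
Suppose that the functions $s\mapsto F_\e(\e s)$ converge in $C^1([0,1];X^{\sigma+1})$. Integration by parts and the strong continuity of $S$ give
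\begin{equation}\label{ibp}
\int_0^\e S(\e-t)(0,F_\e)\,dt=JF_\e(\e)-S(\e)JF_\e(0)-\int_0^\e S(\e-t)JF_\e'\,dt\longrightarrow0\quad\text{in }E^2 .
\end{equation}

(a) Gronwall's inequality and a continuity argument bound $U$ in $E^1$ on $[0,\e]$, uniformly for small $\e$. So $u-u_1=O(\e)$ in $X^{\sigma+1}$. Duhamel's formula then gives $U(\e s)\to(u_1,u_2+sau_1)$ in $E^1$, uniformly in $s\in[0,1]$.

Now write the source as $au_1/\e+F_\e$, with $F_\e=a(u-u_1)/\e+k(\varphi u)u$. The value $F_\e(0)$ is fixed, and $\frac{d}{ds}F_\e(\e s)=au_t(\e s)+O(\e)$ converges uniformly in $X^{\sigma+1}$. Hence (\ref{ibp}) applies. If $au_1\in X^{\sigma+2}$, the contribution of $au_1/\e$ tends to $(0,au_1)$ in $E^2$.

(b) Write $u=\cos(t\Lambda)u_1+(\e\Lambda)^{-1}\sin(t\Lambda)b+z$. As a function of $s=t/\e$, the sum of the first two terms tends to $u_1+sb$ in $C([0,1];X^{\sigma+3})\cap C^1([0,1];X^{\sigma+1})$. A continuity argument gives $(z,z_t)=O(\e)$ in $E^1$. So (\ref{ibp}) applies to $F_\e=k(\varphi u)u$, and $z(\e)\to0$ in $X^{\sigma+3}$.
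\end{proof}

The limit in (a) leaves the velocity unchanged on the zero set of $u_1$. In the norm of $\cH$ this set cannot be neglected. We remove it by a pulse whose spatial scale equals the duration of the following step.

\begin{lem}\label{pos}
A nondegenerate state can be brought, in two steps and in arbitrarily short time, to a state of $\cH$ with $w/\varphi>0$ on $\Ob$.
\end{lem}

\begin{proof}
Consider the compact set of triples $(x,b,\gamma)\in\Ob\times[-1,1]\times[0,1]$ such that $|b|+\gamma=1$ and $\gamma u_1(x)=0$. On this set, the function
$$\mathcal I(x,b,\gamma)=\frac12\int_{-1}^1\Big(\sqrt{\gamma^2+(b+\gamma|\nabla u_1(x)|z)^2}-\gamma\Big)\,dz$$
is continuous and nonnegative. It could vanish only if $b=0$, $\gamma=1$, $u_1(x)=0$ and $\nabla u_1(x)=0$, which is excluded. Fix $M$ with $M\min\mathcal I>1+\|u_2\|_{L^\infty}$.

Let $\Theta(z)=\sqrt{1+z^2}-1$, and let $w$ solve (\ref{wave}) with $v=0$ and initial state
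\begin{equation}\label{ideal}
\varphi\,\big(u_1,\ u_2+M\Theta(u_1/\e)\big)\in\varphi E^1 .
\end{equation}
We claim that, for small $\e$, it exists on $[0,\e]$ and $w(\e)/\varphi>0$ on $\Ob$.

This implies the lemma. Indeed, fix such an $\e$. The function $a=M\Theta(u_1/\e)/u_1$ is a smooth function of $u_1$, so it lies in $X^{\sigma+1}$. By Lemma \ref{pulse}(a), one short step leads to a state of $\cH$ as close as we wish to (\ref{ideal}) in $\varphi E^1$. We then apply $v=0$ for time $\e$ and use Lemma \ref{wp}(a), noting that $V+\kappa^2\in X^{\sigma+1}$.

\smallskip
{\bf Step 1: uniform bounds.} For $x\in\Ob$ put
$$m_x=(\e+\varphi(x))(\e+|u_1(x)|),\qquad w^x(y,s)=\frac{w(x+\e y,\e s)}{m_x}.$$
Under $(\mathcal G_2)$, read $\exp_x(\e y)$ for $x+\e y$. In the rescaled domain and metric,
$$w^x_{ss}=\Delta w^x+\e^2k(m_xw^x)w^x .$$
Let $B_r$ be the part of the rescaled domain where $|y|<r$, and let
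$$Q(s)=\sup_{x\in\Ob}\ \sum_{j=0}^\sigma\|\partial_s^jw^x(\cdot,s)\|_{H^{\sigma-j}(B_1)} .$$
The weights $m_x$ are bounded. They are comparable at points whose distance is $O(\e)$, because $\varphi$ and $u_1$ are Lipschitz. So the same norms taken on $B_r$ are at most $C_rQ(s)$.

If $g\in H^{\sigma-1}(\Omega)$, then $g(x+\e\,\cdot)$ is bounded in $H^{\sigma-1}(B_1)$ uniformly in $x$ and $\e$, since $\sigma-1>n/2$. Apply this to $u_2$ and $\nabla u_1$. As $0\le\Theta(z)\le|z|$ and all derivatives of $\Theta$ are bounded, the initial data of $w^x$ are bounded in $H^\sigma(B_1)\times H^{\sigma-1}(B_1)$. The equation then gives $Q(0)\le C$.

We apply the local energy inequality to $\partial_s^jw^x$ for $j<\sigma$, and recover the space derivatives by local elliptic estimates. The constants are uniform, because the rescaled boundaries and metrics are uniformly smooth. Together with the usual product estimates, this gives
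$$Q(s)\le C+\e^2\,\Gamma\big(\sup\nolimits_{[0,s]}Q\big),\qquad s\le1,$$
where $C$ and the nondecreasing function $\Gamma$ do not depend on $\e$. By continuity, $Q\le2C$ for small $\e$. For fixed $\e$, this bounds $w/\varphi$ in $X^\sigma$. Duhamel's formula and Lemma \ref{alg} then bound the state in $E^0$, and next in $E^1$. So the solution exists up to $s=1$.

\smallskip
{\bf Step 2: the sign.} Suppose that $(w/\varphi)(x_\e,\e)\le0$ along a sequence $\e\to0$. After extraction,
$$x_\e\to x,\qquad \frac{u_1(x_\e)}{\e+|u_1(x_\e)|}\to b,\qquad\frac{\e}{\e+|u_1(x_\e)|}\to\gamma,$$
and $(x,b,\gamma)$ lies in the compact set above. Put $\xi=\nabla u_1(x)$.

We may also assume that $\varphi_\e(y)=\varphi(x_\e+\e y)/(\e+\varphi(x_\e))$ has a limit $\varphi_0$. There are two cases. In the first, $\varphi_0=1$ and the rescaled domains tend to $\mathbb R^n$. In the second, $x\in\partial\Omega$, the function $\varphi_0$ is affine and nonconstant, and the domains tend to the half-space $\{\varphi_0>0\}$. In both cases $\nabla\varphi_0\cdot\xi=0$, since $\partial_{\mathbf n}u_1=0$.

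By Step 1 and $\sigma>n/2+1$, a subsequence of $w^{x_\e}$ converges locally in $C^1$ with respect to $y$, up to the boundary and uniformly in $s$. The limit solves the free wave equation, with the Dirichlet condition in the second case. By uniqueness it equals $\varphi_0Y$, where $Y$ is the plane wave with data
$$Y=b+\gamma\,\xi\cdot y,\qquad Y_s=\gamma u_2(x)+M\Big(\sqrt{\gamma^2+(b+\gamma\,\xi\cdot y)^2}-\gamma\Big).$$
D'Alembert's formula gives $Y(0,1)=b+\gamma u_2(x)+M\mathcal I(x,b,\gamma)>0$.

On the other hand, $(w^{x_\e}/\varphi_\e)(0,1)\to Y(0,1)$. If $\varphi_0(0)=0$, this follows from the $C^1$ convergence and the mean value theorem along the normal. Hence $Y(0,1)\le0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm-short}
Let $(w_1,w_2)\in\cH$ be nondegenerate, and let $(\theta_1,\theta_2)\in\cH$ satisfy $\theta_1/\varphi>0$ on $\Ob$. For every $\eta>0$ there are a time $T<\eta$ and a control with five steps such that
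$$\|(w(T),w_t(T))-(\theta_1,\theta_2)\|_{\cH}<\eta .$$
\end{theorem}

\begin{proof}
After the two steps of Lemma \ref{pos}, we may assume $u_1>0$ on $\Ob$. Put $b=\theta_1/\varphi-u_1$. By Lemma \ref{pulse}(b), we can fix a small $\e$ such that the solution issued from $(u_1,b/\e)$, with $p=0$, has $u(\e)$ positive and close to $\theta_1/\varphi$ in $X^{\sigma+3}$. This remains true for initial states near $(u_1,b/\e)$ in $E^2$.

The third step reaches such a state, by Lemma \ref{pulse}(a) with $a=(b/\e-u_2)/u_1$. The fourth step is $p=0$ for time $\e$, and leads to some $(\hat u_1,\hat u_2)\in E^2$. The fifth is given by Lemma \ref{pulse}(a) with $a=(\theta_2/\varphi-\hat u_2)/\hat u_1$. In both pulses $a\in X^{\sigma+1}$, and its product with the displacement lies in $X^{\sigma+2}$. So the errors are small in $E^2$.
\end{proof}

\subsection{Arbitrary nonzero initial states}

Let $d$ be the distance defined by paths in $\Omega$, and let $d_\Omega$ be the corresponding diameter.

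\begin{theorem}\label{thm-long}
Let $(w_1,w_2)\in\cH\setminus\{0\}$ and $T>d_\Omega$. There is a piecewise static control for which the state at time $T$ belongs to $\cH$ and $w(T)/\varphi$ has no zero in $\Ob$.
\end{theorem}

\begin{proof}
It suffices to find such a trajectory with a control that is piecewise continuous in $t$, with values in $X^{\sigma+1}$. Indeed, we can approximate this control uniformly by step functions. The solutions then converge in $E^1$ by Gronwall's inequality, and they remain in $E^2$ by Lemma \ref{wp}. By Lemma \ref{alg}, the term $k(w)$ can be absorbed into a control of this kind. So we may take $f=0$.

After a short free evolution and possibly a change of sign, $w_1>0$ on the closure of a ball $O\Subset\Omega$. The free solution $w_*$ is then positive on $\overline O\times[0,\e]$ for some $\e>0$. Take a smooth $g$ which is positive in $O$ and zero elsewhere. For large $\mu$, put $\Phi=(\mu^2-\Delta)^{-1}g\ge0$ and
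$$w=w_*+e^{\mu t}\Phi-z,$$
where $z$ is the free solution with data $(\Phi,\mu\Phi)$. Then $w$ has the required initial state and $w_{tt}-\Delta w=e^{\mu t}g$. Moreover $(z,z_t)=O(1/\mu)$ in $\cH$ on $[0,T]$.

We need a lower bound of Varadhan's type \cite{var}: for each $\eta>0$ and all large $\mu$,
\begin{equation}\label{low}
\Phi\ge e^{-\mu(d(\cdot,O)+\eta)}\varphi\quad\text{in }\Omega .
\end{equation}
Let $B(y,r)\subset\Omega$ be a small ball, let $0<\delta<r$, and put $\varrho=d(\cdot,y)$ and $\lambda=\mu+\sup_{\delta\le\varrho\le r}|\Delta\varrho|$. The function $e^{-\lambda\varrho}-e^{-\lambda r}$ is a subsolution for $\mu^2-\Delta$ in $\{\delta<\varrho<r\}$. The maximum principle gives
\begin{equation}\label{barrier}
\Phi\ge(e^{-\lambda\varrho}-e^{-\lambda r})\inf_{B(y,\delta)}\Phi\quad\text{in }B(y,r).
\end{equation}

Given $x\in\Omega$, join $O$ to $x$ by a path in $\Omega$ of length less than $d(x,O)+\eta/4$. Choose $r$ small and points $y_0\in O,\dots,y_m=x$ along the path, with spacing at most $r/2$. Then choose $\delta<r/4$ with $(m+1)\delta<\eta/4$ and $B(y_0,\delta)\Subset O$. Since $\mu^2\Phi\to g$ uniformly, we have $\Phi\ge c\mu^{-2}$ on $B(y_0,\delta)$. Applying (\ref{barrier}) $m$ times gives $\Phi\ge e^{-\mu(d(\cdot,O)+\eta/2)}$ near $x$, for large $\mu$. By compactness, this holds on any given compact subset of $\Omega$.

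Near $\partial\Omega$, apply (\ref{barrier}) once more, in interior tangent balls of a small fixed radius $r$, with $\delta=r/2$. Since $e^{-\lambda\varrho}-e^{-\lambda r}\ge\lambda(r-\varrho)e^{-\lambda r}$, this proves (\ref{low}).

Now take $\eta<\min(\e,T-d_\Omega)$ and $\mu$ large. By (\ref{low}), $w/\varphi>0$ on $\Ob\times\{T\}$ and on $\overline O\times[\e,T]$. On $\overline O\times[0,\e]$ we have $w\ge w_*-z>0$. Hence $v=e^{\mu t}g/w$, extended by zero outside $O$, belongs to $C([0,T];X^{\sigma+1})$ and produces the trajectory $w$.
\end{proof}

\section{Exact controllability}

\subsection{Preliminaries}

Fix $\tau>0$ and $N\in\{1,2\}$. Put $I_j=((j-1)\tau,j\tau)$ and
$$\cJ(g_0,\dots,g_N)=\sum_{j=0}^NS((N-j)\tau)Jg_j .$$
This operator is bounded from $(X^\sigma)^{N+1}$ to $E^1$. It collects the waves emitted at the times $0,\dots,N\tau$.

Let $C_m$ be the Chebyshev polynomial of the second kind of degree $m$, evaluated at $\cos(\tau\Lambda)$. Its norm on $X^\sigma$ is at most $m+1$. The identity $S(t+\tau)+S(t-\tau)=2\cos(\tau\Lambda)S(t)$ gives $S((m+1)\tau)=C_mS(\tau)-C_{m-1}$ by induction; compare \cite[Theorem 2.6]{snap}. Hence
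\begin{equation}\label{cheb}
S((N+m)\tau)Jg=\cJ(C_mg,\,-C_{m-1}g,\,0),\qquad m\ge1,
\end{equation}
where the last entry is absent if $N=1$. A wave emitted at time $-m\tau$ can thus be replaced by waves emitted at times $0$ and $\tau$, with no loss of regularity.

The following form of the inverse function theorem allows for the loss of one derivative.

\begin{lem}\label{ift}
Let $\mathbb B$ be a ball centered at $0$ in a Banach space $P$. Let $G:\mathbb B\to(X^\sigma)^{N+1}$ and $K:\mathbb B\to E^2$ be $C^1$, and put $\mathcal E=\cJ G+K$. Assume that $G'(0)$ is invertible, and that $\mathcal E'(0)\mathcal R$ is the identity of $E^2$ for some bounded linear map $\mathcal R:E^2\to P$.

Then there is $\eta>0$ with the following property. If $\tilde G$ and $\tilde K$ are within $\eta$ of $G$ and $K$ in $C^1(\mathbb B)$, and $\|z\|_{E^2}<\eta$, then the equation
$$\cJ\tilde G(q)+\tilde K(q)=\mathcal E(0)+z$$
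has a solution $q\in\mathbb B$, which depends continuously on $z$.
\end{lem}

\begin{proof}
On $\mathbb B\times E^2$ define
$$\Psi(q,\xi)=\big(G(q)-G'(0)\mathcal R\xi,\ K(q)-K'(0)\mathcal R\xi+\xi\big).$$
Define $\tilde\Psi$ by replacing only $G(q)$ and $K(q)$ with $\tilde G(q)$ and $\tilde K(q)$. The derivative
$$\Psi'(0)(q,\xi)=\big(G'(0)(q-\mathcal R\xi),\ K'(0)(q-\mathcal R\xi)+\xi\big)$$
is invertible. Choose a closed ball around $0$ on which $\|\Psi'(0)^{-1}\Psi'-\mathrm{Id}\|\le1/4$. For small $\eta$, the map
$$\zeta\mapsto\zeta-\Psi'(0)^{-1}\big(\tilde\Psi(\zeta)-\Psi(0)-(0,z)\big)$$
is a $\frac12$-contraction of this ball into itself. Its fixed point $(q,\xi)$ is continuous in $z$, and
$$\cJ\tilde G(q)+\tilde K(q)=\mathcal E(0)+z+\mathcal E'(0)\mathcal R\xi-\xi=\mathcal E(0)+z .\qedhere$$
\end{proof}

We now construct $\mathcal R$. Let $\bar u(t)$ be a scalar solution of $\bar u''+\kappa^2\bar u=0$. It solves (\ref{eq}) with $p=0$ and $k=0$. We write $\bar U=(\bar u,\bar u')$. We assume that $\bar u_j:=\bar u(j\tau)\ne0$ at the switching times involved, and we set $\rho_j=\bar u'(j\tau)/\bar u_j$. The linearized equation is
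\begin{equation}\label{lin}
z_{tt}+\Lambda^2z=\bar u(t)\,a_j\quad\text{on }I_j,\qquad Z=(z,z_t).
\end{equation}
We use it with two kinds of input:

\smallskip
\noindent(A) $(h,a_1,\dots,a_N)\in X^{\sigma+2}\times(X^\sigma)^N$, with $Z(0)=(h,\rho_0h)$;

\noindent(B) $N=2$ and $(a_0,a_1,a_2)\in(X^\sigma)^3$, with $Z(-\tau)=0$.

\begin{lem}\label{right}
The map sending the input to $Z(N\tau)$ has a bounded linear right inverse defined on $E^2$ in each of the following cases.

(i) Input (A), $N=2$ and $\rho_0-2\rho_1+\rho_2\ne0$.

(ii) Input (A), $N=1$, $\rho_0=-\rho_1=\mu$, and the function
$$\mathcal D_\mu(\nu)=2\mu\cos\nu\tau-(\nu-\mu^2/\nu)\sin\nu\tau$$
is bounded away from zero on the eigenvalues $\nu>\kappa$ of $\Lambda$.

(iii) Input (B), $\bar u=\cos\kappa t$, and $\tau\in(0,\frac\pi{4\kappa})$ lies outside a countable set.
\end{lem}

\begin{proof}
The problem splits along an orthonormal eigenbasis of $\Lambda$. Consider one component, with eigenvalue $\nu$. Let $y$ be a real solution of $y''+\nu^2y=0$ with $y^2+y'^2/\nu^2=1$, and put $W=\bar uy'-\bar u'y$. For $y$, $y'$ and $W$, a subscript $j$ denotes the value at $j\tau$.

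The forms $Z\mapsto\nu^{\sigma+2}(z_ty-zy')(N\tau)$ are exactly the linear forms of norm one on this component of $E^2$. By (\ref{lin}), $(z_ty-zy')'=a_j\bar uy$ on $I_j$. So the norm of such a form, as a function of the input, is comparable to
$$\mathcal N(y)=|W_0|+\nu^2\sum_{j=1}^N\Big|\int_{I_j}\bar uy\Big|\ \text{ for (A)},\qquad
\mathcal N(y)=\nu^2\sum_{j=0}^2\Big|\int_{I_j}\bar uy\Big|\ \text{ for (B)}.$$
If $\mathcal N(y)\ge c>0$ for all $\nu$ and $y$, the components have uniformly bounded right inverses, and their direct sum is the required map. The spectrum is discrete. It is thus enough to exclude $\mathcal N(y)=0$ for each $\nu$, and to exclude sequences with $\nu\to\infty$ and $\mathcal N(y)\to0$. Since $W'=-(\nu^2-\kappa^2)\bar uy$, we have
\begin{equation}\label{wr}
|W_j-W_{j-1}|\le\nu^2\Big|\int_{I_j}\bar uy\Big| .
\end{equation}

{\bf Step 1: large $\nu$.} Put
$$\Sigma_j=\frac{W_{j-1}}{\bar u_{j-1}}-2\cos(\nu\tau)\frac{W_j}{\bar u_j}+\frac{W_{j+1}}{\bar u_{j+1}} .$$
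We have $W_j/\bar u_j=y_j'-\rho_jy_j$ and $y'_{j-1}+y'_{j+1}=2\cos(\nu\tau)y_j'$. Hence
$$\Sigma_j=-\rho_{j-1}y_{j-1}+2\cos(\nu\tau)\rho_jy_j-\rho_{j+1}y_{j+1},$$
which is bounded. Suppose that $\nu\to\infty$ while $W_j$ and $W_{j+1}$ stay bounded. Then $y_j'$ and $y_{j+1}'$ are bounded. So $y_{j\pm1}=y_j\cos\nu\tau+o(1)$ and $|y_{j+1}|\to1$, which gives
\begin{equation}\label{second}
|\Sigma_j|\longrightarrow|\rho_{j-1}-2\rho_j+\rho_{j+1}| .
\end{equation}

Assume now that $\mathcal N(y)\to0$. In case (i), (\ref{wr}) gives $W_0,W_1,W_2\to0$. So $\Sigma_1\to0$, contrary to (\ref{second}).

In case (iii), (\ref{wr}) gives $W_j=W_0+o(1)$ for $-1\le j\le2$. Therefore
$$\Sigma_0=2W_0\Big(\frac1{\cos\kappa\tau}-\cos\nu\tau\Big)+o(1),$$
and the bracket is bounded below by a positive constant. So the $W_j$ are bounded and (\ref{second}) applies. As $\rho_{-1}-2\rho_0+\rho_1=0$, we get $W_0\to0$, and then $\Sigma_1\to0$. But $\rho_0-2\rho_1+\rho_2=\kappa(2\tan\kappa\tau-\tan2\kappa\tau)\ne0$, a contradiction.

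In case (ii), solving for $y$ in terms of $y_0$ and $W_0$ gives
\begin{equation}\label{det}
W_1/\bar u_1=y_0\,\mathcal D_\mu(\nu)+O(|W_0|),
\end{equation}
uniformly in $\nu$. Since $W_0,W_1\to0$ and $|y_0|\to1$, this contradicts the hypothesis.

\smallskip
{\bf Step 2: fixed $\nu$.} Suppose that $\mathcal N(y)=0$, and consider first input (A). If $\nu=\kappa$, then $W_0=0$ makes $y$ a nonzero multiple of $\bar u$. So $\int_{I_1}\bar uy\ne0$, a contradiction. Let $\nu>\kappa$. Then $W_0=\dots=W_N=0$ and $y_0\ne0$. In case (ii) this contradicts (\ref{det}).

In case (i), write $y=\mathrm{Re}(\zeta e^{i\nu t})$ with $|\zeta|=1$. The equality $W_j=0$ says that $\zeta_j=(\nu+i\rho_j)\zeta e^{i\nu j\tau}$ is real. Then $\zeta_0\zeta_2\bar\zeta_1^{\,2}$ is real, that is,
$$\mathrm{Im}\big[(\nu+i\rho_0)(\nu+i\rho_2)(\nu-i\rho_1)^2\big]=0 .$$
The left-hand side is an odd cubic polynomial in $\nu$, with leading coefficient $\rho_0-2\rho_1+\rho_2\ne0$. It has at most one positive root. The same computation with $y$ proportional to $\bar u$ shows that $\kappa$ is a root. So $\nu>\kappa$ is impossible.

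In case (iii), consider the map $y\mapsto(\int_{I_0}\bar uy,\int_{I_1}\bar uy)$. In the basis $\cos\nu t,\ \sin\nu t$, its determinant is
$$2\int_0^\tau\cos\kappa t\cos\nu t\,dt\ \int_0^\tau\cos\kappa t\sin\nu t\,dt .$$
This function of $\tau$ is analytic and not identically zero. We exclude its zeros for each of the countably many eigenvalues $\nu$.
\end{proof}

\subsection{Linear case}

\begin{theorem}\label{thm-lin}
Assume $(\mathcal G_1)$ or $(\mathcal G_2)$, and let $f=0$. For all nonzero $(w_1,w_2)$ and $(\theta_1,\theta_2)$ in $\cH$, there are a time $T>0$ and a piecewise static control with four steps such that
$$w(T)=\theta_1,\qquad w_t(T)=\theta_2 .$$
If $n=1$, three steps are enough.
\end{theorem}

\begin{proof}
We use $N+2$ steps, where $N=2$ in general and $N=1$ when $n=1$. The first step amplifies a positive function. It also supplies the input $h$ of Lemma \ref{right}. The last step is an amplification run backwards from the target $\hat U_0=(\hat u_1,\hat u_2)=(\theta_1,\theta_2)/\varphi$.

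\smallskip
{\bf Step 1: the parameters.} Pick a nonzero component of each of the two states. For each, take a nonnegative bump function that is not orthogonal to it. If $\chi$ is a generic positive combination of the two bumps, neither component is orthogonal to $\varphi$ in $L^2(\Omega)$. Then, for all small $\mu,\hat\mu>0$, the numbers
$$\alpha=\tfrac12\langle u_1+u_2/\mu,1\rangle,\qquad\beta=\tfrac12\langle\hat u_1-\hat u_2/\hat\mu,1\rangle$$
are nonzero, and their signs do not depend on $\mu,\hat\mu$. We also take $\mu^2$ and $\hat\mu^2$ smaller than the first positive eigenvalue of $L$. We now choose $\kappa$, $\tau$ and $\bar u$ so that Lemma \ref{right} applies to input (A) and, for such $\mu,\hat\mu$,
\begin{equation}\label{par}
\bar u_0=1,\qquad\rho_0=\mu,\qquad\rho_N=-\hat\mu,\qquad\alpha\beta\,\bar u_N>0 .
\end{equation}

For $N=2$, take $\kappa$ small and $\bar u(t)=\cos(\kappa t-\pi/6)/\cos(\pi/6)$. Take $\kappa\tau=\pi/4$ if $\alpha\beta>0$, and $\kappa\tau=3\pi/4$ otherwise. Then
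$$\rho_0=\kappa/\sqrt3,\qquad\rho_1=(\sqrt3\mp2)\kappa,\qquad\rho_2=-\sqrt3\,\kappa .$$
So (\ref{par}) holds and Lemma \ref{right}(i) applies.

For $n=N=1$, let $\tau$ be the length of $\Omega$. The positive zeros of $\mathcal D_\mu$ are the solutions $\omega_j(\mu)$ of
$$\omega\tau=2\arctan(\mu/\omega)+j\pi,\qquad j\ge0 .$$
Each $\omega_j$ is analytic and increases from $j\pi/\tau$ to $(j+1)\pi/\tau$ as $\mu$ runs over $(0,\infty)$. Take $i\in\{0,1\}$ with $(-1)^i\alpha\beta>0$. Put $\kappa=\omega_i(\mu)$ and $\bar u=\cos\kappa t+(\mu/\kappa)\sin\kappa t$. Then $\bar u_1=(-1)^i$, and (\ref{par}) holds with $\hat\mu=\mu$.

An eigenvalue $\nu>\kappa$ of $\Lambda$ is a zero of $\mathcal D_\mu$ only if $\omega_j^2-\omega_i^2$ is an eigenvalue of $L$ for some $j>i$. This function of $\mu$ has different limits at $0$ and $\infty$, so only countably many $\mu$ are concerned. Next, the eigenvalues of $L$ have the classical form $(\pi j/\tau)^2+\overline V+o(1)$, with integers $j\to\infty$ and $\overline V$ the mean of $V$ \cite[Chapter 1]{mar}. Along the spectrum of $\Lambda$, therefore,
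$$|\mathcal D_\mu(\nu)|\longrightarrow\big|2\mu-\tau(\overline V+\omega_i(\mu)^2)/2\big| .$$
The function inside the modulus is analytic and unbounded in $\mu$. So Lemma \ref{right}(ii) applies for all small $\mu$ outside a countable set.

\smallskip
{\bf Step 2: the first control.} Let $\psi=1+h$, with $h$ in a small ball of $X^{\sigma+2}$, and put
$$p_h=\kappa^2+\mu^2+\frac{L\psi}{\psi}\in X^\sigma,\qquad\ell_\psi(u,u')=\langle\mu u+u',\psi\rangle .$$
With the control $p_h$, the function $e^{\mu t}\psi$ solves (\ref{eq}). Every solution satisfies $\frac d{dt}\ell_\psi(U)=\mu\,\ell_\psi(U)$. Let $\alpha(h)=\ell_\psi(U_0)/(2\mu\|\psi\|^2)$. Then $\alpha(0)=\alpha$, and we shrink the ball so that $\frac12\le\alpha(h)/\alpha\le2$.

Let $R=(r,r_t)$ be the solution with control $p_h$ and
$$R(0)=U_0/\alpha(h)-(\psi,\mu\psi)\in E^1 .$$
We have $\ell_\psi(R)=0$ at all times. Hence $R_t=(\mathcal A+\mathcal B_h)R$, where
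$$\mathcal AR=\big(r_t,\ (\mu^2-L)r-\mu\,\ell_1(R)\big),\qquad
\mathcal B_hR=\Big(0,\ \frac{L\psi}\psi\,r-\mu(\ell_\psi-\ell_1)(R)\Big).$$
The operator $\mathcal A$ generates a bounded semigroup in $E^0$. Indeed, on constants it gives $r''=-\mu r'$, and on their orthogonal complement $L-\mu^2$ is positive definite. The operator $\mathcal B_h$ is bounded on $E^0$, is smooth in $h$, and vanishes at $h=0$.

On a smaller ball, the semigroup generated by $\mathcal A+\mathcal B_h$ thus has norm at most $Ce^{\mu t/4}$. By Duhamel's formula, its derivative in $h$ has norm at most $Cte^{\mu t/4}$. Apply this to $R(0)$ and to $R_t(0)\in E^0$. It follows that $r$, $r_t$ and $r_{tt}$ are $O(e^{\mu t/2})$ in $X^\sigma$, together with their first derivatives in $h$.

Now $R(0)+J\Lambda^2\psi$ lies in $E^2$ and is smooth in $h$. So (\ref{jump}), with $F=p_hr$, gives for each integer $m\ge1$
\begin{equation}\label{rem}
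R(m\tau)=S(m\tau)Jg_m+J\tilde g_m+z_m .
\end{equation}
Here $g_m,\tilde g_m\in X^\sigma$ and $z_m\in E^2$ are $O(e^{\mu m\tau/2})$ in $C^1$ with respect to $h$.

\smallskip
{\bf Step 3: the middle controls.} Let $q=(h,a_1,\dots,a_N)$ range over a small ball $\mathbb B$ of $X^{\sigma+2}\times(X^\sigma)^N$. Apply $p=a_j$ on $I_j$, starting first from
$$U(0)=(\psi,\mu\psi)=J\Lambda^2\psi+(0,\mu\psi).$$
By (\ref{jump}), $U(N\tau)=\cJ G(q)+K(q)$, where $K$ is smooth with values in $E^2$ and
$$G_0=\Lambda^2\psi-a_1u(0),\qquad G_j=(a_j-a_{j+1})\,u(j\tau)\quad(1\le j\le N),\qquad a_{N+1}=0 .$$
The components of $G'(0)q$ are $\Lambda^2h-a_1$ and $\bar u_j(a_j-a_{j+1})$, so $G'(0)$ is invertible. At $q=0$ we have $U(N\tau)=\bar U(N\tau)$, and the derivative of $U(N\tau)$ is the map of Lemma \ref{right}. So Lemma \ref{ift} applies and gives some $\eta>0$.

Next, start at time $-m\tau$ from $c_m(h)U_0$, where $c_m(h)=e^{-\mu m\tau}/\alpha(h)$. Apply $p_h$ until time $0$, and then $a_1,\dots,a_N$. The state at time $0$ is
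$$(\psi,\mu\psi)+e^{-\mu m\tau}R(m\tau).$$
The values $u(j\tau)$ and the remainders $K_{I_j}$ depend linearly on $U(0)\in E^1$. So (\ref{rem}) and (\ref{cheb}) show that the state at time $N\tau$ is $\cJ G^m(q)+K^m(q)$, with
$$\|G^m-G\|_{C^1(\mathbb B)}+\|K^m-K\|_{C^1(\mathbb B)}\le Cm\,e^{-\mu m\tau/2}.$$
For all large $m$, Lemma \ref{ift} therefore yields the following. For each $Y$ with $\|Y-\bar U(N\tau)\|_{E^2}<\eta$, there is $q\in\mathbb B$, continuous in $Y$, for which these $N+1$ steps steer $c_m(h)U_0$ exactly to $Y$.

\smallskip
{\bf Step 4: the last control.} Let $\hat U$ be the solution with the constant control $p=\kappa^2+\hat\mu^2$ and $\hat U(0)=\hat U_0$. Separating the constant component gives
$$\hat U(-t)=\beta e^{\hat\mu t}(1,-\hat\mu)+O(1)\quad\text{in }E^2,\qquad t\to+\infty .$$
Put $b(t)=\bar u_Ne^{-\hat\mu t}/\beta$ and $Y(t)=b(t)\hat U(-t)$. Then $Y$ is continuous with values in $E^2$, and $Y(t)\to\bar U(N\tau)$ by (\ref{par}). Fix $t_0>0$ such that $\|Y(t)-\bar U(N\tau)\|_{E^2}<\eta$ for $t\ge t_0$. Then fix $m$ so large that Step 3 applies and $|c_m|<|b(t_0)|$ on $\mathbb B$.

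For each $t\ge t_0$, use Step 3 with $Y=Y(t)$, and then apply the constant control for time $t$. These $N+2$ steps steer $c_m(h(t))U_0$ to $b(t)\hat U_0$, where $h(t)$ is continuous. The ratio $c_m(h(t))/b(t)$ is positive by (\ref{par}). It is less than $1$ at $t_0$ and tends to $+\infty$. So it equals $1$ for some $t$. By linearity, the corresponding control steers $U_0$ to $\hat U_0$.
\end{proof}

\begin{remark}
In the construction with four steps, $\chi$, $\kappa$ and $\mathbb B$ can be taken successively as small as we wish. The control $v$ can therefore be kept uniformly as close as we wish to the constant $\lambda_1$. Under $(\mathcal G_2)$, this constant is zero.
\end{remark}

\begin{remark}
One step is not enough, since it cannot lead from $(w_1,0)\ne0$ to $(2w_1,0)$. Indeed, take an eigenfunction of $-\Delta-v$, with eigenvalue $\lambda$, along which the coefficient $c(t)$ of the solution has $c(0)\ne0$. Conservation of $c'^2+\lambda c^2$ would force $\lambda=0$, and then $c$ is constant. We do not know whether two steps suffice, or three when $n\ge2$.

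Some regularity of the states is also necessary. For $f=0$, a bounded static control preserves $D^2\times D^1$. So Theorem \ref{thm-lin} is false if $\cH$ is replaced by the energy space. We do not claim that $\cH$ is the largest possible space.
\end{remark}

\subsection{Semilinear case}

\begin{theorem}\label{thm-semi}
Assume $(\mathcal G_1)$ or $(\mathcal G_2)$. Let $f\in C^\infty(\mathbb R)$ satisfy $f(0)=0$, and also $f''(0)=0$ under $(\mathcal G_1)$. Let $(w_1,w_2)$ and $(\theta_1,\theta_2)$ belong to $\cH$.

(i) If both states are nondegenerate, then for every $T>0$ there is a piecewise static control with fourteen steps for which the solution of (\ref{wave}) exists on $[0,T]$ and $(w(T),w_t(T))=(\theta_1,\theta_2)$.

(ii) If both states are nonzero, then for every $T>2d_\Omega$ the same conclusion holds with finitely many steps.
\end{theorem}

\begin{proof}
(i) Take $\kappa=\pi/(4T)$ and $\bar u=\cos\kappa t$, which is positive on $[-T,T]$. Take $\tau\in(0,T/3)$ as in Lemma \ref{right}(iii), and $N=2$. Writing $w=\delta\varphi u$ turns (\ref{wave}) into
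\begin{equation}\label{small}
u_{tt}+\Lambda^2u=F:=pu+k(\delta\varphi u)u .
\end{equation}
This equation depends smoothly on $\delta\in\mathbb R$ and is linear for $\delta=0$. Lemma \ref{wp} holds with $\delta$ as an additional parameter.

Start at time $-\tau$ from a state of $E^2$ near $\bar U(-\tau)$, and apply $p=a_j$ on $I_j$ for $j=0,1,2$. Put $g=-F(-\tau)$. By (\ref{jump}) and by (\ref{cheb}) with $m=1$, we have $U(2\tau)=\cJ G+K$, where
$$G=\Big((a_0-a_1)u(0)+2\cos(\tau\Lambda)g,\ \ (a_1-a_2)u(\tau)-g,\ \ F(2\tau)\Big).$$
Both $G\in(X^\sigma)^3$ and $K\in E^2$ are smooth functions of $(a,\delta,U(-\tau))\in(X^\sigma)^3\times\mathbb R\times E^2$ near $(0,0,\bar U(-\tau))$. At this point, the derivative of $G$ with respect to $a$ is
$$a\mapsto\Big(a_0-a_1-2\bar u_1\cos(\tau\Lambda)a_0,\ \ \bar u_1(a_0+a_1-a_2),\ \ \bar u_2a_2\Big).$$
The last two components determine $a_2$ and $a_0+a_1$. The first then determines $2(1-\bar u_1\cos(\tau\Lambda))a_0$. As $0<\bar u_1<1$, this derivative is invertible.

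Lemmas \ref{right}(iii) and \ref{ift} now give $\eta,\delta_0>0$ with the following property. For $0<\delta<\delta_0$, three steps of length $\tau$ steer (\ref{small}) exactly from any state within $\eta$ of $\bar U(-\tau)$ to any state within $\eta$ of $\bar U(2\tau)$. Here and below, distances are taken in $E^2$.

By continuous dependence, we can fix $\delta\in(0,\delta_0)$ and $\e\in(0,(T-3\tau)/2)$ so that the control $p=0$ has the following effect. It brings every state within $\e$ of $\bar U(2\tau-T)$ to within $\eta$ of $\bar U(-\tau)$, after any duration in $[T-3\tau-2\e,\,T-3\tau]$.

By Theorem \ref{thm-short}, five steps of total duration $T_1<\e$ lead from the initial state to within $\e$ of $\bar U(2\tau-T)$. Apply the same theorem to $(\theta_1,-\theta_2)$ and reverse time. This gives a state $Y$ within $\eta$ of $\bar U(2\tau)$, from which five steps of total duration $T_2<\e$ lead exactly to the target.

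Between these two parts, we apply $p=0$ for time $T-3\tau-T_1-T_2$, and then the three steps that reach $Y$. The total time is $T$, and there are $5+1+3+5=14$ steps.

\smallskip
(ii) Choose $T_1\in(d_\Omega,T/2)$. Theorem \ref{thm-long} leads from the initial state to a nondegenerate state in time $T_1$. By time reversal, it also gives a nondegenerate state from which the target is reached in time $T_1$. Part (i) joins these two states in time $T-2T_1$.
\end{proof}

\begin{remark}
Part (i) cannot hold for all nonzero states, because supports spread at finite speed. The restriction on the dimension in $(\mathcal G_1)$ comes from Lemma \ref{alg}: on a curved boundary, the compatibility conditions of higher order are in general not preserved by products.
\end{remark}

\subsection{Example}

Let $\Omega$ be the unit ball of $\mathbb R^3$, and consider the radial eigenfunctions
$$e_j(x)=\frac{\sin(j\pi|x|)}{|x|},\qquad j\ge1 .$$
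The gradient of $e_j$ does not vanish on its nodal spheres or on $\partial\Omega$. So all the states $(ce_j,0)$ with $c\ne0$ are nondegenerate.

For $f=0$, Theorem \ref{thm-lin} shows that four static potentials turn $(e_1,0)$ exactly into any $(ce_j,0)$. Four also turn it into any nonzero smooth state supported in an arbitrarily small interior ball.

Now take the focusing nonlinearity $f(w)=w^3$. For large $A$, the state $(Ae_1,0)$ has negative energy, and the uncontrolled solution blows up in finite time. By Theorem \ref{thm-semi}(i), fourteen static potentials bring this state exactly to $(ce_j,0)$ at any prescribed time $T>0$. By Theorem \ref{thm-semi}(ii), finitely many bring it to any nonzero state of $\cH$ at any time $T>4$.

\end{document}
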